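\documentclass[12pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The price of relaxing the rank constraint in dictionary-sparse phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Lifted models for complex dictionary-sparse phase retrieval minimize $\|D^*XD\|_q^q$ over the rank-one matrices that fit the data. We ask how many Gaussian measurements they need if the signal is unchanged but matrices of rank up to $r$ are allowed. For $q=1$ and positive semidefinite $X$, we prove that $O(k\log(en/k)+k\sqrt r)$ measurements give stable recovery of all signals in $\CC^n$ with at most $k$ nonzero analysis coefficients. This holds for every Parseval dictionary $D$ whenever $r\log^4(er)\le k^2$, and the order is optimal for $D=I$ until it reaches $n$. A square-root law thus connects the rank-one model with the quadratic barrier of its semidefinite relaxation. For fixed $q<1$ there is no gradual transition: rank two already requires $k^2$ measurements, up to logarithmic factors. The same is true for $q=1$ if positive semidefiniteness is not imposed.

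\section{Introduction}

\subsection{Lifted Sparse Phase Retrieval}

In sparse phase retrieval, a $k$-sparse signal $x_0\in\CC^n$ has to be found, up to a global phase, from the intensities $y_i=|a_i^*x_0|^2+\eta_i$, $i=1,\dots,m$, where $\|\eta\|_2\le\varepsilon$. For Hermitian $X$, put
\[
\mathcal A(X)=(a_1^*Xa_1,\dots,a_m^*Xa_m).
\]
Then $y=\mathcal A(X_0)+\eta$ with $X_0=x_0x_0^*$. Xia and Xu \cite{XX} proved that $O(k\log(en/k))$ complex Gaussian measurements suffice for stable recovery by
\begin{equation}\label{eq:one}
\min_{X=X^*}\|X\|_1\quad\text{subject to}\quad\|\mathcal A(X)-y\|_2\le\varepsilon,\quad\rank(X)=1,
\end{equation}
where $\|X\|_1$ is the entrywise norm. Xia and Zhou \cite{XZ} treated the entrywise $\ell_q$ objective, $0<q\le1$.

The situation is different when the rank constraint is replaced by $X\succeq0$. For real Gaussian measurements, and with a trace penalty added, Li and Voroninski \cite{LV} showed that order $k^2\log n$ measurements suffice and order $k^2/\log^2n$ are necessary. Oymak et al.\ \cite{OJ} found such gaps for a large class of simultaneously structured models. Chen, Chi and Goldsmith \cite{CCG} studied general sparse matrices under quadratic measurements. McRae, Romberg and Davenport \cite{MRD} avoided the gap with a different matrix norm, for which no efficient algorithm is known.

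\subsection{Dictionary-Sparse Signals and the Rank Constraint}

Let $D=(d_1,\dots,d_N)\in\CC^{n\times N}$ be a dictionary. Gao \cite{Gao} introduced $\ell_1$-analysis minimization into phase retrieval. Xia and Huo \cite{XH} considered the complex case, replacing the objective in \eqref{eq:one} by $\|D^*XD\|_1$ or $\|D^*XD\|_q^q$, and formulated the $\ell_1$- and $\ell_q$-dictionary restricted isometry properties (DRIP) for these models. Their proofs work with
\[
DD^*=I_n\qquad\text{and}\qquad\|D^*x_0\|_0\le k .
\]
We make these two assumptions throughout, and call such an $x_0$ \emph{dictionary $k$-sparse}.

The DRIP of \cite{XH} is defined for every rank, but the models there allow only rank one. This suggests a question: \emph{what does it cost to replace $\rank(X)=1$ by $\rank(X)\le r$?} The relaxed constraint is the one imposed by a factorization $X=UU^*$ with $U\in\CC^{n\times r}$ \cite{BM}, and such overparametrization is used to improve the optimization landscape of phase retrieval \cite{McR}. To our knowledge, the sample complexity has been determined only at the two ends $r=1$ and $r=n$. Bounds for low-rank matrices with sparse factors, such as those in \cite{Maly}, grow linearly with the rank. The DRIP has the same limitation. For $D=I$ and $r\le k$, the DRIP of order $(2r,k)$ makes $\mathcal A$ injective on a manifold of dimension $2kr-r^2$, and so forces $m\ge kr$.

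We show that the true cost for the positive semidefinite $\ell_1$ model is
\[
m\asymp\min\{n,\ k\log(en/k)+k\sqrt r\}\qquad\text{for}\quad r\log^4(er)\le k^2 .
\]
The upper bound holds for every $D$, and the lower bound holds for $D=I$. In particular, ranks up to $\log^2(en/k)$ cost only a constant factor. For $q<1$, on the other hand, the cost of recovering all sparse signals jumps to nearly $k^2$ at $r=2$. Thus the advantage of $\ell_q$ over $\ell_1$ at rank one is reversed at rank two.

Section~\ref{sec:l1} treats the $\ell_1$ model. Section~\ref{sec:lq} treats the $\ell_q$ model and the model without positivity, and Section~\ref{sec:end} lists what remains open.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle P,Q\rangle=\tr(Q^*P)$. The letters $C,c$ denote positive absolute constants that may change from line to line. A \emph{Gaussian} vector or matrix has independent standard complex normal entries. Unless stated otherwise, the matrix $A\in\CC^{m\times n}$ with rows $a_i^*$ is Gaussian. For a Gaussian vector $g$, a $1$-Lipschitz function $f$ and a closed set $G$ with $\PP(g\in G)\ge1/2$, we have
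\begin{equation}\label{eq:conc}
\PP\big(f(g)>\EE f(g)+u\big)\le e^{-u^2},\qquad\PP\big(\dist(g,G)>u\big)\le e^{-u^2}\qquad(u\ge0).
\end{equation}
These inequalities and the other standard probabilistic tools used below can be found in \cite{LT,Ver}.

\section{The Rank-$r$ $\ell_1$-Analysis Model}\label{sec:l1}

The subject of this section is the model
\begin{equation}\label{eq:l1}
\min_{X\succeq0}\|D^*XD\|_1\quad\text{subject to}\quad\|\mathcal A(X)-y\|_2\le\varepsilon,\quad\rank(X)\le r .
\end{equation}

\begin{Theorem}\label{thm:up}
Let $1\le k,r\le n$ and
\[
M=\min\{n,\ k\log(en/k)+k\sqrt r+r\log^2(er)\}.
\]
If $m\ge CM$, the following holds with probability at least $1-e^{-cm}$. For every dictionary $k$-sparse $x_0$ and every $\eta$ with $\|\eta\|_2\le\varepsilon$, each solution $\hat X$ of \eqref{eq:l1} satisfies
\[
\|\hat X-x_0x_0^*\|_*\le\frac{C\varepsilon}{\sqrt m}.
\]
If $x_0\ne0$ and $\hat x\hat x^*$ is the leading term in a spectral decomposition of $\hat X$, then also
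\[
\min_{|z|=1}\|z\hat x-x_0\|_2\le\frac{C\varepsilon}{\sqrt m\,\|x_0\|_2}.
\]
\end{Theorem}

For the converse, call $x_0$ \emph{flat} if it has $k$ nonzero entries, all of modulus $k^{-1/2}$.

\begin{Theorem}\label{thm:low}
Let $D=I$, $\varepsilon=0$ and $2\le k\le n$.
\begin{enumerate}
\item[(i)] Fix a flat $x_0$. If $m\le c\min\{n,k\sqrt r,k^2\}$, then with probability at least $0.9$ the matrix $x_0x_0^*$ does not solve \eqref{eq:l1}.
\item[(ii)] Let $a_1,\dots,a_m$ be arbitrary. If $x_0x_0^*$ solves \eqref{eq:l1} for every $k$-sparse $x_0$, then $m\ge ck\log(n/2k)$.
\end{enumerate}
\end{Theorem}

The two theorems together give the sample complexity.

\begin{Corollary}\label{cor}
Let $D=I$, $\varepsilon=0$, $2\le k\le n$, $1\le r\le n$ and $r\log^4(er)\le k^2$. Let $m_*$ be the least $m$ for which, with probability at least $1/2$, $x_0x_0^*$ is the unique solution of \eqref{eq:l1} for all $k$-sparse $x_0$. Then, up to absolute constants,
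\[
m_*\asymp\min\{n,\ k\log(en/k)+k\sqrt r\}.
\]
\end{Corollary}

The proof of Theorem~\ref{thm:up} is organized around the following objects.

\begin{Definition}
Set
\[
\mathcal U=\{U\in\CC^{n\times r}:\ \|U\|_F\le1,\ \|D^*UU^*D\|_1\le k\}.
\]
Let $\mathcal L$ consist of the matrices $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r\ge0$ and $\|\Lambda\|_F\le1$. Define a seminorm on $\CC^{n\times r}$ by
\[
\omega(\Gamma)=\sup\{|\langle\Gamma,U\Lambda\rangle|:\ U\in\mathcal U,\ \Lambda\in\mathcal L\}.
\]
\end{Definition}

We will decompose the error into matrices $UU^*$ with $U\in\mathcal U$, control the measurements of these matrices by $\omega$, and then estimate $\omega$. Three known lemmas are needed.

\begin{Lemma}\label{lem:cone}
If $\|z_0\|_0\le K$ and $\|z\|_q\le\|z_0\|_q$ for some $0<q\le1$, then $\|z-z_0\|_1\le2\sqrt K\|z-z_0\|_2$.
\end{Lemma}

\begin{proof}
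Put $w=z-z_0$. The inequality $\|w_{T^c}\|_q^q\le\|w_T\|_q^q$ holds when $T$ is the support of $z_0$, and hence also when $T$ indexes the $K$ largest entries of $w$. Multiplying it by $\min_{j\in T}|w_j|^{1-q}$ gives $\|w_{T^c}\|_1\le\|w_T\|_1\le\sqrt K\|w\|_2$.
\end{proof}

The second lemma is a form of Mendelson's small-ball method \cite{Men}, which was applied to rank-one measurements in \cite{KRT}. Put $\phi(u)=\min\{|u|,1\}$, and let $\epsilon_1,\dots,\epsilon_m$ be independent random signs.

\begin{Lemma}\label{lem:ball}
Let $\mathcal H$ be a set of Hermitian matrices and $c_0>0$. Suppose that
\[
\inf_{H\in\mathcal H}\EE\phi(a_1^*Ha_1)\ge c_0,\qquad
\mathcal R(\mathcal H):=\EE\sup_{H\in\mathcal H}\Big|\sum_i\epsilon_ia_i^*Ha_i\Big|\le\frac{c_0m}{16}.
\]
Then $\inf_{H\in\mathcal H}\|\mathcal A(H)\|_1\ge c_0m/2$ with probability at least $1-e^{-c_0^2m/8}$.
\end{Lemma}

\begin{proof}
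Consider the supremum over $\mathcal H$ of the deviation of $\sum_i\phi(a_i^*Ha_i)$ from its mean. By symmetrization and contraction, its expectation is at most $4\mathcal R(\mathcal H)\le c_0m/4$. By the bounded differences inequality, it exceeds $c_0m/2$ with probability at most $e^{-c_0^2m/8}$.
\end{proof}

The third lemma is the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}, in the form given in \cite{CHS}. The Hermitian case follows from the real one by identifying $\CC^d$ with $\mathbb R^{2d}$.

\begin{Lemma}\label{lem:bss}
For positive semidefinite $B_1,\dots,B_N\in\CC^{d\times d}$, there are weights $w_j\ge0$, at most $Cd$ of them nonzero, such that $\sum_jB_j\preceq\sum_jw_jB_j\preceq2\sum_jB_j$.
\end{Lemma}

We begin the main argument with the decomposition of the error.

\begin{Lemma}\label{lem:dec}
Let $x_0$ be dictionary $k$-sparse. Suppose that $X\succeq0$, $\rank(X)\le r$ and $\|D^*XD\|_1\le\|D^*X_0D\|_1$, and put $H=X-X_0$. Then
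\[
H=\sum_{l=1}^3\alpha_lU_lU_l^*\quad\text{with}\quad U_l\in\mathcal U,\quad\alpha_l\in\mathbb R,\quad\sum_l|\alpha_l|\le26\|H\|_* .
\]
If $xx^*$ is the leading spectral term of $X$, with the phase chosen so that $x^*x_0\ge0$, then $\|x-x_0\|_2\|x_0\|_2\le2\|H\|_*$.
\end{Lemma}

\begin{proof}
The case $H=0$ is trivial, so we scale to $\|H\|_*=1$. Let $Y=X-xx^*\succeq0$. Since $xx^*$ is a best rank-one approximation of $X$ in nuclear norm, $\tr Y\le1$, and hence $\|xx^*-X_0\|_*\le2$. If $\xi$ is the vector of phases of $D^*x$, then
\begin{equation}\label{eq:mono}
\|D^*x\|_1^2=\xi^*D^*xx^*D\xi\le\xi^*D^*XD\xi\le\|D^*XD\|_1\le\|D^*x_0\|_1^2 .
\end{equation}
Put $g=x+x_0$, $h=x-x_0$ and $\beta=\|g\|_2\|h\|_2$. Lemma~\ref{lem:cone}, applied to $\pm D^*x$ and to $D^*XD$, yields
\[
\|D^*g\|_1\le2\sqrt k\|g\|_2,\qquad\|D^*h\|_1\le2\sqrt k\|h\|_2,\qquad\|D^*HD\|_1\le2k .
\]
Let $p_\pm=\frac14(g/\|g\|_2\pm h/\|h\|_2)$, or $p_\pm=0$ if $\beta=0$. Padded with zero columns, both vectors belong to $\mathcal U$, and
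\[
xx^*-X_0=\tfrac12(gh^*+hg^*)=4\beta(p_+p_+^*-p_-p_-^*).
\]
As $g^*h$ is real, $p_+$ and $p_-$ are orthogonal. Therefore $\beta=\|xx^*-X_0\|_*\le2$. This proves the last assertion, because $\|g\|_2\ge\|x_0\|_2$. Moreover,
\[
\|D^*YD\|_1\le\|D^*HD\|_1+\|D^*g\|_1\|D^*h\|_1\le10k,
\]
so $Y=10UU^*$ for some $U\in\mathcal U$. The coefficients in $H=(xx^*-X_0)+Y$ now have total modulus at most $8+8+10$.
\end{proof}

The next lemma reduces a question about $m$ Gaussian vectors to one about only $r$ of them. For $r=1$ it is a Gaussian version of the matrix deviation inequality \cite{Ver}. Chaining bounds for processes of this kind are given in \cite{KMR}.

\begin{Lemma}\label{lem:dev}
Let $m\ge r$ and $W^2=r+\EE\omega(\Gamma)^2$, where $\Gamma\in\CC^{n\times r}$ is Gaussian. Then
\[
\Delta:=\EE\sup_{U\in\mathcal U}\big|\|AU\|_F^2-m\|U\|_F^2\big|\le C(W\sqrt m+W^2).
\]
\end{Lemma}

\begin{proof}
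Let $A'$ be an independent copy of $A$. The pair $(A\pm A')/\sqrt2$ has the same law as $(A,A')$, so Jensen's inequality gives
\begin{equation}\label{eq:decouple}
\Delta\le\EE\sup_{U\in\mathcal U}\big|\|AU\|_F^2-\|A'U\|_F^2\big|=2\,\EE\sup_{U\in\mathcal U}|\re\langle A',AUU^*\rangle| .
\end{equation}

\textbf{Step 1}: Split $\mathcal U$ into at most $8^r$ classes.

Fix $A$, and put $Z=m+\sup_{U\in\mathcal U}\|AU\|_F^2$. Multiplying $U$ on the right by a unitary matrix preserves both $UU^*$ and membership in $\mathcal U$. We may therefore assume that $U^*(mI+A^*A)U$ is diagonal with nonincreasing entries. Its trace is at most $Z$. Round the entries up to $n_lZ/r$ with integers $n_l\ge0$, so that $\sum_ln_l\le2r$. With $\lambda_l^2=n_l/2r$, we obtain $\Lambda\in\mathcal L$ such that
\begin{equation}\label{eq:major}
U^*(mI+A^*A)U\preceq2Z\Lambda^2 .
\end{equation}
At most $\binom{3r}{r}\le8^r$ matrices $\Lambda$ arise. Let $\mathcal U_\Lambda$ be the set of $U\in\mathcal U$ satisfying \eqref{eq:major}.

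\textbf{Step 2}: Compare Gaussian processes on each class.

For $U,V\in\mathcal U_\Lambda$, write $AUU^*-AVV^*=A(U-V)U^*+AV(U-V)^*$. By \eqref{eq:major},
\[
\|AUU^*-AVV^*\|_F^2\le4Z\Big(\frac1m\|A(U-V)\Lambda\|_F^2+\|(U-V)\Lambda\|_F^2\Big).
\]
Let $\Gamma_1\in\CC^{m\times r}$ and $\Gamma$ be independent Gaussian matrices. We apply the Sudakov--Fernique inequality with the comparison process
\[
2\sqrt Z\,\re\big(m^{-1/2}\langle\Gamma_1,AU\Lambda\rangle+\langle\Gamma,U\Lambda\rangle\big).
\]
For either sign, it gives
\[
\EE_{A'}\sup_{U\in\mathcal U_\Lambda}\pm\re\langle A',AUU^*\rangle\le2\sqrt Z\,\EE_{\Gamma_1,\Gamma}\big[\omega(m^{-1/2}A^*\Gamma_1)+\omega(\Gamma)\big].
\]
Each supremum is a $\sqrt Z$-Lipschitz function of $A'$. By \eqref{eq:conc}, taking the maximum over classes and signs inside the expectation adds at most $C\sqrt{Zr}$.

\textbf{Step 3}: Average over $A$.

Given $\Gamma_1$, the rows of $A^*\Gamma_1$ are independent complex normal vectors with covariance at most $\|\Gamma_1\|^2I$. Adding a suitable independent centered normal matrix produces a copy of $\|\Gamma_1\|\Gamma$. By Jensen's inequality and $m\ge r$,
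\[
\EE\omega(m^{-1/2}A^*\Gamma_1)^2\le m^{-1}\EE\|\Gamma_1\|^2\;\EE\omega(\Gamma)^2\le CW^2 .
\]
Since $\EE Z\le2m+\Delta$, \eqref{eq:decouple} and the Cauchy--Schwarz inequality give $\Delta\le CW\sqrt{2m+\Delta}$. As $\Delta$ is finite, the claim follows.
\end{proof}

It remains to estimate $\omega$. For $D=I$ and $\gamma_j=\Gamma^*d_j$, H\"older's inequality gives
\[
\omega(\Gamma)^2\le\sup_{U\in\mathcal U}\langle\Gamma\Gamma^*,UU^*\rangle\le\max_j\|\gamma_j\|_2^2+k\max_{i\ne j}|\gamma_i^*\gamma_j| .
\]
A typical inner product has size $\sqrt r$, which explains the term $k\sqrt r$. The maximum, however, loses a factor $\sqrt{\log n}$. The following lemma removes this loss. Its first step is Maurey's empirical method, localized as in \cite{Bel}.

\begin{Lemma}\label{lem:sets}
For integers $1\le\rho\le r$, there is a family $\mathcal G_\rho$ of at most $\exp(C\rho r\log^2(er))$ closed convex subsets of $\CC^\rho$, each containing $0$ and having Gaussian measure at least $1-1/(4\rho)$, with the following property. Let $u_1,\dots,u_N\in\CC^r$ and $E\in\CC^{\rho\times r}$ satisfy $\sum_{i,j}|u_i^*u_j|\le k$ and $\|E\|_F\le1$. Then
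\begin{equation}\label{eq:rows}
\sum_j\|Eu_j\|_2\le\sqrt k,
\end{equation}
and for some $G\in\mathcal G_\rho$,
\begin{equation}\label{eq:sets}
\sum_j\sup_{\gamma\in G}|\gamma^*Eu_j|\le C\sqrt k\,\rho^{1/4}\sqrt{\log(er/\rho)} .
\end{equation}
\end{Lemma}

\begin{proof}
Let $R=C_1r$, where the absolute integer $C_1\ge1$ is large enough that Lemma~\ref{lem:bss} in dimension $r+1$ uses at most $R$ terms. For integers $0\le t\le t_*:=\lceil\frac12\log_2\rho\rceil$, set
\[
\sigma_t=\frac{2^t}{\sqrt\rho},\qquad p_t=\lceil\sigma_t^{-2}\rceil,\qquad
\tau_t^2=p_t\log\frac{5eR}{p_t}+\log\big(8\rho(t_*+1)\big).
\]
Then $1\le\sigma_{t_*}<2$, $p_t\le\min\{R,4\sigma_t^{-2}\}$ and $\tau_t\sigma_t\ge1$.

\textbf{Step 1}: Construct the family.

Fix a $\rho^{-1/2}$-net of the unit sphere of $\CC^\rho$ with at most $(3\sqrt\rho)^{2\rho}$ points. Take any array $(b_{t,l})$ of net points, $0\le t\le t_*$, $1\le l\le R$. Let $\mathcal V_t$ be the set of sums of $p_t$ elements, with repetition, of $\{\pm b_{t,l},\pm\mathrm ib_{t,l}:l\le R\}$. Its cardinality is at most $\binom{4R+p_t-1}{p_t}\le(5eR/p_t)^{p_t}$. Define
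\[
G=\{\gamma:\ \|\gamma\|_2\le3\sqrt\rho,\ \ |\gamma^*v|\le\tau_t\|v\|_2\ \text{for all $t$ and all $v\in\mathcal V_t$}\},
\]
and let $\mathcal G_\rho$ be the family of all these sets. The number of arrays is at most $\exp(C\rho r\log^2(er))$. The complement of $G$ has Gaussian measure at most
\[
e^{-4\rho}+\sum_t|\mathcal V_t|e^{-\tau_t^2}\le\frac1{4\rho}.
\]

Let $\gamma\in G$ and $v=\sum_l\alpha_lb_{t,l}$ with $\alpha\in\CC^R$. Separating the real and imaginary parts of the coefficients, write $v=\kappa\EE\xi$. Here $0\le\kappa\le\sqrt2\|\alpha\|_1$, and $\xi$ is a random element of $\{\pm b_{t,l},\pm\mathrm ib_{t,l}\}$. Let $V$ be the average of $p_t$ independent copies of $\kappa\xi$. It is a multiple of an element of $\mathcal V_t$, so
\[
|\gamma^*v|\le\EE|\gamma^*V|\le\tau_t\EE\|V\|_2\le\tau_t\big(\|v\|_2+\sqrt2\,\sigma_t\|\alpha\|_1\big).
\]
Now let $w=\sum_l\alpha_l\beta_l$, where $\|\beta_l-b_{t,l}\|_2\le\rho^{-1/2}$. Then $\|w-v\|_2\le\rho^{-1/2}\|\alpha\|_1\le\sigma_t\|\alpha\|_1$ and $|\gamma^*(w-v)|\le3\|\alpha\|_1$. Consequently,
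\begin{equation}\label{eq:maurey}
\sup_{\gamma\in G}|\gamma^*w|\le\tau_t\big(\|w\|_2+6\sigma_t\|\alpha\|_1\big).
\end{equation}

\textbf{Step 2}: Normalize and sparsify the vectors.

Discard the zero vectors. By homogeneity, we may assume that $\sum_{i,j}|u_i^*u_j|=k=1$. Put
\[
\mu_j=\sum_i|u_i^*u_j|,\qquad\theta_j=u_j/\mu_j,\qquad S=\sum_j\mu_j\theta_j\theta_j^* .
\]
Then $\mu$ is a probability vector, and
\begin{equation}\label{eq:stoch}
\sum_j\mu_j|\theta_l^*\theta_j|=1\qquad\text{for every }l.
\end{equation}
The nonzero eigenvalues of $S$ are those of the matrix $(\mu_j\theta_l^*\theta_j)_{l,j}$, whose absolute row sums equal one. Hence $S\preceq I$, and
\[
\sum_j\|Eu_j\|_2=\sum_j\mu_j\|E\theta_j\|_2\le(\tr ESE^*)^{1/2}\le1 .
\]
This is \eqref{eq:rows}. Next, apply Lemma~\ref{lem:bss} to the block diagonal matrices $\mu_j\diag(\theta_j\theta_j^*,1)$. We obtain an index set $J$ with $|J|\le R$ and weights $\nu_l>0$ such that
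\[
S\preceq T:=\sum_{l\in J}\nu_l\theta_l\theta_l^*\preceq2I,\qquad\sum_{l\in J}\nu_l\le2 .
\]
After relabeling, $J\subseteq\{1,\dots,R\}$.

\textbf{Step 3}: Estimate each spectral band of $T$.

Let $P$ and $P_t$ be the spectral projections of $T$ for $[0,\sigma_0]$ and $(\sigma_t,2\sigma_t]$, respectively. Then $P+\sum_tP_t=I$. From $S\preceq T$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:band}
\sum_j\mu_j\|EP\theta_j\|_2\le\sqrt{\sigma_0},\qquad\sum_j\mu_j\|EP_t\theta_j\|_2\le\sqrt{2\sigma_t}.
\end{equation}
Put $z_{t,l}=\nu_lET^\dagger P_t\theta_l$, where $T^\dagger$ is the pseudoinverse. Then
\[
EP_t\theta_j=\sum_{l\in J}(\theta_l^*\theta_j)z_{t,l},\qquad
\sum_{l\in J}\|z_{t,l}\|_2\le\big(2\tr ET^\dagger P_tE^*\big)^{1/2}\le\sqrt{2/\sigma_t}.
\]
Choose $b_{t,l}$ in the net within $\rho^{-1/2}$ of $z_{t,l}/\|z_{t,l}\|_2$, and choose it arbitrarily if $l\notin J$ or $z_{t,l}=0$. This determines $G$.

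We use \eqref{eq:maurey} for $w=EP_t\theta_j$, with coefficients $\alpha_l^{(j)}=\|z_{t,l}\|_2\,\theta_l^*\theta_j$. By \eqref{eq:stoch},
\[
\sum_j\mu_j\|\alpha^{(j)}\|_1=\sum_{l\in J}\|z_{t,l}\|_2\le\sqrt{2/\sigma_t}.
\]
For the band $P$ we use only $\|\gamma\|_2\le3\sqrt\rho$. Together with \eqref{eq:band}, this gives
\[
\sum_j\sup_{\gamma\in G}|\gamma^*Eu_j|\le3\rho^{1/4}+7\sum_{t=0}^{t_*}\tau_t\sqrt{2\sigma_t}.
\]
By the definition of $\tau_t$,
\[
\sigma_t\tau_t^2\le C\sqrt\rho\;2^{-t}(t+1)\log(er/\rho)+C\sigma_t\log(e\rho).
\]
The sum over $t$ is therefore at most $C\rho^{1/4}\sqrt{\log(er/\rho)}+C\sqrt{\log(e\rho)}$, which proves \eqref{eq:sets}.
\end{proof}

\begin{Lemma}\label{lem:width}
If $1\le k,r\le n$ and $\Gamma\in\CC^{n\times r}$ is Gaussian, then $\EE\omega(\Gamma)^2\le CM$.
\end{Lemma}

\begin{proof}
Since $\omega(\Gamma)\le\|\Gamma\|$, we have $\EE\omega(\Gamma)^2\le Cn$. For the other bound, padding with zero columns allows us to assume that $r=2^{p+1}-1$, at the cost of at most doubling $r$. For $0\le s\le p$, let $I_s=\{2^s,\dots,2^{s+1}-1\}$. Put $\gamma_j=\Gamma^*d_j$, and let $\gamma_{j,s}$ be its restriction to $I_s$. Set $\tau=\sqrt{\log(en/k)}$.

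\textbf{Step 1}: Control the distances to all the sets of Lemma~\ref{lem:sets}.

For $\mathbf G=G_0\times\dots\times G_s$ with $G_l\in\mathcal G_{2^l}$, define
\[
\delta_j(\mathbf G)=\dist\big((\gamma_{j,0},\dots,\gamma_{j,s}),\mathbf G\big),\qquad
F(\mathbf G)=\Big(\sum_j(\delta_j(\mathbf G)-\tau)_+^2\Big)^{1/2}.
\]
Because $DD^*=I$, $F(\mathbf G)$ is a $1$-Lipschitz function of $\Gamma$.

The set $\mathbf G$ is convex, contains $0$ and has Gaussian measure at least $1/2$. The vector $(\gamma_{j,0},\dots,\gamma_{j,s})$ has the law of $\|d_j\|_2\,g$, where $g$ is Gaussian and $\|d_j\|_2\le1$. For $0\le\alpha\le1$, convexity gives $\dist(\alpha g,\mathbf G)\le\alpha\dist(g,\mathbf G)$. Hence, by \eqref{eq:conc},
\[
\EE F(\mathbf G)^2\le\sum_j\|d_j\|_2^2\;\EE(\dist(g,\mathbf G)-\tau)_+^2\le ne^{-\tau^2}\le k .
\]
For each $s$ there are at most $e^{h_s}$ such products, where $h_s=C2^sr\log^2(er)\ge2^s$. Let
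\[
\zeta=\max_{s,\mathbf G}\big(F(\mathbf G)-\sqrt k-\sqrt{2h_s}\big)_+ .
\]
By \eqref{eq:conc} and a union bound, $\PP(\zeta>u)\le\sum_se^{-h_s-u^2}\le e^{-u^2}$. Thus $\EE\zeta^2\le1$, and for all $s$ and $\mathbf G$,
\begin{equation}\label{eq:F}
F(\mathbf G)\le2^{s/2}Q,\qquad Q:=\sqrt k+C\sqrt r\log(er)+\zeta .
\end{equation}

\textbf{Step 2}: Bound $\langle\Gamma,U\Lambda\rangle$.

Fix $U\in\mathcal U$ and $\Lambda\in\mathcal L$. The vectors $u_j=U^*d_j$ satisfy $\sum_{i,j}|u_i^*u_j|\le k$. Let $E_s$ consist of the rows of $\Lambda$ indexed by $I_s$, and let $G_s\in\mathcal G_{2^s}$ be the set provided for $E_s$ by Lemma~\ref{lem:sets}. Put
\[
\chi_{j,s}=\dist(\gamma_{j,s},G_s),\qquad
\delta_{j,s}=\delta_j(G_0\times\dots\times G_s)=\Big(\sum_{l\le s}\chi_{j,l}^2\Big)^{1/2}.
\]
We have $\langle\Gamma,U\Lambda\rangle=\sum_{j,s}\gamma_{j,s}^*E_su_j$. Replace each $\gamma_{j,s}$ by its nearest point in $G_s$. By \eqref{eq:sets} and $\sum_s2^{s/4}\sqrt{\log(er/2^s)}\le Cr^{1/4}$,
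\[
|\langle\Gamma,U\Lambda\rangle|\le C\sqrt k\,r^{1/4}+\sum_{j,s}\chi_{j,s}\|E_su_j\|_2 .
\]

For each $j$, the indices $s$ with $\delta_{j,s}\le2\tau$ form an initial segment. By the Cauchy--Schwarz inequality in $s$ and by \eqref{eq:rows}, these pairs contribute at most $2\tau\sum_j\|\Lambda u_j\|_2\le2\tau\sqrt k$ to the last sum.

For the other pairs, $\chi_{j,s}\le\delta_{j,s}\le2(\delta_{j,s}-\tau)$. Also $\sum_j\|E_su_j\|_2^2\le\lambda_{2^s}^2\|U_{I_s}\|_F^2$, where $U_{I_s}$ consists of the columns of $U$ indexed by $I_s$. By the Cauchy--Schwarz inequality in $j$ and by \eqref{eq:F}, these pairs contribute at most
\[
2Q\sum_s2^{s/2}\lambda_{2^s}\|U_{I_s}\|_F\le2Q\Big(\sum_s2^s\lambda_{2^s}^2\Big)^{1/2}\le2\sqrt2\,Q .
\]
The last inequality uses the monotonicity of the $\lambda_l$. Altogether,
\[
\omega(\Gamma)\le C\big(\sqrt k\,r^{1/4}+\tau\sqrt k+\sqrt r\log(er)+\zeta\big).
\]
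Squaring and taking expectations proves the lemma.
\end{proof}

With these lemmas, the upper bound follows quickly.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $\mathcal H$ be the set of matrices $H/\|H\|_*$, where $H\ne0$ ranges over all differences allowed in Lemma~\ref{lem:dec}. We check the two hypotheses of Lemma~\ref{lem:ball}.

\textbf{Step 1}: Bound $\EE\phi(a_1^*Ha_1)$ from below.

Each $H\in\mathcal H$ has at most one negative eigenvalue, so $1=\|H\|_*\le|\tr H|+2\|H\|_F$. The variable $a_1^*Ha_1$ is a combination of independent standard exponential variables whose coefficients are the eigenvalues of $H$. Thus
\[
\EE(a_1^*Ha_1)^2=(\tr H)^2+\|H\|_F^2\ge\tfrac15,\qquad\EE(a_1^*Ha_1)^4\le24 .
\]
The Paley--Zygmund inequality gives $\EE\phi(a_1^*Ha_1)\ge c_0$ for an absolute constant $c_0>0$.

\textbf{Step 2}: Bound $\mathcal R(\mathcal H)$ from above.

We use Lemma~\ref{lem:dec}, center the summands and desymmetrize. Since $r\le M\le m$, Lemmas~\ref{lem:dev} and~\ref{lem:width} then give
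\[
\mathcal R(\mathcal H)\le26\,\EE\sup_{U\in\mathcal U}\Big|\sum_i\epsilon_i\|U^*a_i\|_2^2\Big|\le26(2\Delta+\sqrt m)\le C\sqrt{mM}.
\]
This is at most $c_0m/16$ once $m/M$ exceeds a sufficiently large constant.

Now suppose that the event in Lemma~\ref{lem:ball} holds. Since $X_0$ is feasible, Lemma~\ref{lem:dec} applies to $H=\hat X-X_0$, and
\[
\frac{c_0m}{2}\|H\|_*\le\|\mathcal A(H)\|_1\le\sqrt m\,\|\mathcal A(H)\|_2\le2\varepsilon\sqrt m .
\]
This is the first estimate. The second follows from the last assertion of Lemma~\ref{lem:dec}.
\end{proof}

For the lower bounds, we use the standard estimate for the least singular value of a rectangular Gaussian matrix \cite{Ver}. It provides an absolute integer $L$ with the following property. For every fixed set $J$ of $Lm$ coordinates, the column submatrix $A_J$ satisfies $A_JA_J^*\succeq100mI$ with probability at least $0.99$. On this event, padding $A_J^\dagger$ with zero rows gives $B\in\CC^{n\times m}$ such that
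\begin{equation}\label{eq:B}
AB=I_m,\qquad\|B\|^2\le\frac1{100m},\qquad\text{the rows of $B$ outside $J$ vanish.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
(i) For small $c$ we have $Lm\le n$, so \eqref{eq:B} is available. Divide $\{1,\dots,m\}$ into $r$ groups, possibly empty, of size at most $\lceil m/r\rceil$. Define $V\in\CC^{m\times r}$ by $V_{il}=\sqrt{y_i}$ if $i$ is in group $l$, and $V_{il}=0$ otherwise. The $y_i$ are standard exponential variables, so
\[
\EE\|V\|_F^2=m,\qquad\EE\|VV^*\|_F^2\le2m\lceil m/r\rceil .
\]
By Markov's inequality, with probability at least $0.9$ we have \eqref{eq:B}, $\|V\|_F^2<100m$ and $\|VV^*\|_F\le C(m/\sqrt r+\sqrt m)$.

The matrix $X=BVV^*B^*$ is positive semidefinite and has rank at most $r$. It is feasible, because $AXA^*=VV^*$ has diagonal $y$. It is supported on $J\times J$, so for small $c$,
\[
\|X\|_1\le Lm\|X\|_F\le Lm\|B\|^2\|VV^*\|_F\le C\Big(\frac m{\sqrt r}+\sqrt m\Big)<k=\|X_0\|_1 .
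\]

(ii) If $Ax=Ax_0$, then $xx^*$ is feasible, and the hypothesis gives $\|x\|_1\ge\|x_0\|_1$. Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved the following: if $\Phi\in\mathbb R^{m'\times n}$ and every $2s$-sparse vector minimizes the $\ell_1$ norm among the vectors with the same image under $\Phi$, then $m'\ge s\log(n/4s)/\log9$. Apply this with $s=\lfloor k/2\rfloor$ to the $2m$ rows formed by the real and imaginary parts of $A$.
\end{proof}

\begin{Remark}
The competitor in (i) also satisfies $\tr X<1=\tr X_0$. Adding a nonnegative multiple of the trace to the objective therefore does not lower the threshold.
\end{Remark}

\begin{Remark}
For $r=1$ and $D=I$, Theorem~\ref{thm:up} has the sampling rate of \cite{XX}. For $r\ge k^2$, Theorem~\ref{thm:low}(i) is a quadratic barrier of the kind found in \cite{LV,OJ}.
\end{Remark}

\section{The Rank-$r$ $\ell_q$-Analysis Model}\label{sec:lq}

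We turn to the noiseless model
\begin{equation}\label{eq:lq}
\min_{X\succeq0}\|D^*XD\|_q^q\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(X_0),\quad\rank(X)\le r,
\end{equation}
where $0<q\le1$. Its \emph{Hermitian version} has $X=X^*$ in place of $X\succeq0$.

For $r=1$, the identity $\|D^*xx^*D\|_q^q=\|D^*x\|_q^{2q}$ takes the place of \eqref{eq:mono}. The proof of Theorem~\ref{thm:up} then shows that $Ck\log(en/k)$ measurements suffice for every $q$. For $r\ge2$, inequality \eqref{eq:mono} depends both on positivity and on $q=1$. The next theorem shows that neither can be given up.

\begin{Theorem}\label{thm:lq}
Let $r\ge2$ and $3\le k<n$.
\begin{enumerate}
\item[(i)] Let $D=I$ and $0<q<1$. There is a $k$-sparse $x_0$, independent of $A$, such that for
\[
m\le c\min\Big\{n-k,\ \frac{(1-q)^2k^2}{\log k}\Big\},
\]
with probability at least $0.9$ the matrix $X_0$ does not solve \eqref{eq:lq}.
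\item[(ii)] Let $D=I$ and $0<q\le1$, and fix a flat $x_0$. If $m\le c\min\{n,k^2/\log k\}$, then with probability at least $0.9$ the matrix $X_0$ does not solve the Hermitian version.
\item[(iii)] Let $D$ be any Parseval dictionary and $m\ge Ck^2\log(eN)$. With probability at least $1-e^{-cm}$, both versions have the unique solution $X_0$ for all $0<q\le1$ and all dictionary $k$-sparse $x_0$.
\end{enumerate}
\end{Theorem}

Part (iii) is a bound of a known type \cite{LV,CCG}. We include it to show that the exponent two in (i) and (ii) is correct. Both lower bounds rest on one lemma.

\begin{Lemma}\label{lem:h}
Let $k\ge3$ and $m\le k^2$. Fix orthogonal vectors $u,w\in\CC^n$ with $\|u\|_2\ge\|w\|_2=1$, and a set $J$ of $Lm$ coordinates. With probability at least $0.95$, every $z\in\CC^m$ with $|z_i|\le|a_i^*w|^2/|a_i^*u|$ for all $i$ can be written as $z=Ah$, where $h$ is supported on $J$ and
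\[
\|h\|_q^q\le C(m\log k)^{1-q/2}\qquad(0<q\le1).
\]
\end{Lemma}

\begin{proof}
The variables $\xi_i=|a_i^*u|^2/\|u\|_2^2$ and $\xi_i'=|a_i^*w|^2$ are independent standard exponentials. With probability at least $0.98$, all $\xi_i$ are at least $1/(50m)$. Moreover,
\[
\EE\big[(\xi_i')^2\xi_i^{-1}\mathbf 1_{\{\xi_i\ge1/(50m)\}}\big]\le2\big(1+\log(50m)\big).
\]
By Markov's inequality, with probability at least $0.95$ we have \eqref{eq:B} and $\sum_i(\xi_i')^2/\xi_i\le Cm\log k$. Then $h=Bz$ satisfies $\|h\|_2^2\le C\log k$. Finally, use $\|h\|_q^q\le(Lm)^{1-q/2}\|h\|_2^q$ and $q/2\le1-q/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
(i) We add to $X_0$ a positive semidefinite matrix that lowers the objective, and spend the saving on restoring the measurements.

\textbf{Step 1}: Choose the signal.

Let $\kappa=\lfloor(k-1)/2\rfloor$, so that $2\kappa\ge k/2$. Take disjoint sets $S_1,S_2\subseteq\{2,\dots,k\}$ of size $\kappa$, and put
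\[
v=\frac{\mathbf 1_{S_1}+\mathbf 1_{S_2}}{\sqrt{2\kappa}},\qquad
w=\frac{\mathbf 1_{S_1}-\mathbf 1_{S_2}}{\sqrt{2\kappa}},\qquad
\delta=(10k)^{-2/q},\qquad x_0=e_1+\delta v,
\]
where $e_j$ denotes the $j$th coordinate vector. Then $w\perp x_0$ and $\|x_0\|_q^q\le2$. The matrix $vv^*+ww^*$ has half as many nonzero entries as $vv^*$, and each is twice as large. Since $1-2^{q-1}\ge(1-q)/2$,
\begin{equation}\label{eq:gain}
\|X_0\|_q^q-\|X_0+\delta^2ww^*\|_q^q=(1-2^{q-1})(2\kappa)^{2-q}\delta^{2q}\ge\frac{1-q}{8}\,k^{2-q}\delta^{2q}.
\end{equation}

\textbf{Step 2}: Restore the measurements.

Except on an event of probability at most $m\delta^2\le0.01$, we have $\delta|a_i^*w|<|a_i^*x_0|$ for all $i$. Define
\[
z_i=\frac{a_i^*x_0}{\delta^2}\left(\sqrt{1-\frac{\delta^2|a_i^*w|^2}{|a_i^*x_0|^2}}-1\right).
\]
Then $|z_i|\le|a_i^*w|^2/|a_i^*x_0|$ and
\begin{equation}\label{eq:fit}
|a_i^*x_0+\delta^2z_i|^2+\delta^2|a_i^*w|^2=|a_i^*x_0|^2 .
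\end{equation}
Apply Lemma~\ref{lem:h} with $u=x_0$ and $J\subseteq\{k+1,\dots,n\}$. With total probability at least $0.9$, we obtain $h$ supported on $J$ such that $Ah=z$ and, for small $c$,
\[
\|h\|_q^q\le C\sqrt c\,(1-q)k^{2-q}\le\frac{1-q}{50}\,k^{2-q}.
\]
By \eqref{eq:fit}, the positive semidefinite matrix
\[
X=(x_0+\delta^2h)(x_0+\delta^2h)^*+\delta^2ww^*
\]
is feasible for \eqref{eq:lq}, as its rank is at most two. Using $\delta^{2q}\|h\|_q^q\le1$ and then \eqref{eq:gain}, we find
\begin{align*}
\|X\|_q^q&=\|X_0+\delta^2ww^*\|_q^q+2\delta^{2q}\|x_0\|_q^q\|h\|_q^q+\delta^{4q}\|h\|_q^{2q}\\
&\le\|X_0+\delta^2ww^*\|_q^q+5\delta^{2q}\|h\|_q^q<\|X_0\|_q^q .
\end{align*}

(ii) Take $j$ outside the support of $x_0$. Apply Lemma~\ref{lem:h} with $u=e_j$, $w=x_0$ and $z_i=|a_i^*x_0|^2/(2\,\overline{a_i^*e_j})$. The Hermitian matrix $X=e_jh^*+he_j^*$ has rank at most two, and
\[
a_i^*Xa_i=2\re\big(\overline{a_i^*e_j}\,z_i\big)=|a_i^*x_0|^2 .
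\]
For small $c$, it satisfies $\|X\|_q^q\le2\|h\|_q^q\le C\sqrt c\,k^{2-q}<k^{2-q}=\|X_0\|_q^q$.

(iii) Let $\mathcal H$ be the set of Hermitian $H$ with $\|H\|_F=1$ and $\|D^*HD\|_1\le2k$. By Lemma~\ref{lem:cone}, a solution other than $X_0$ would give an element of $\mathcal H$ in the kernel of $\mathcal A$.

For $H\in\mathcal H$ we have $\EE(a_1^*Ha_1)^2\ge1$. The $L_4$ and $L_2$ norms of a quadratic polynomial in Gaussian variables are equivalent, so the Paley--Zygmund inequality gives $\EE\phi(a_1^*Ha_1)\ge c_0$ with $c_0>0$ absolute. By $H=D(D^*HD)D^*$, $\|d_j\|_2\le1$ and Bernstein's inequality,
\[
\mathcal R(\mathcal H)\le2k\,\EE\max_{j,l}\Big|\sum_i\epsilon_i(a_i^*d_j)(d_l^*a_i)\Big|\le Ck\big(\sqrt{m\log(eN)}+\log(eN)\big).
\]
For $m\ge Ck^2\log(eN)$, Lemma~\ref{lem:ball} shows that $\mathcal H$ misses the kernel of $\mathcal A$ with the stated probability.
\end{proof}

\begin{Remark}
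Take $D=I$, $r=2$ and $n=k^2$. The $\ell_1$ model recovers all $k$-sparse signals from $O(k\log k)$ measurements. For every fixed $q<1$, the $\ell_q$ model needs at least a constant multiple of $k^2/\log k$.
\end{Remark}

\section{Conclusion}\label{sec:end}

We have determined the cost of relaxing the rank constraint in lifted dictionary-sparse phase retrieval with Gaussian measurements. With positivity and the $\ell_1$ objective, allowing rank $r$ adds a term of order $k\sqrt r$ to the sample complexity, and this is sharp whenever $r\log^4(er)\le k^2$. If $q<1$, or if positivity is dropped, the quadratic barrier appears already at rank two.

Some questions remain. For $r\log^4(er)>k^2$, and for the models of Section~\ref{sec:lq}, our upper and lower bounds differ by logarithmic factors. Replacing $r\log^2(er)$ by $r$ in Theorem~\ref{thm:up} would extend Corollary~\ref{cor} to all $r\le k^2$. The signal in Theorem~\ref{thm:lq}(i) has entries of very different sizes, and we do not know the sample complexity of \eqref{eq:lq} for flat signals when $q<1$. Finally, our results concern global minimizers and do not provide an efficient algorithm for finding them.

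\end{document}
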